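# 3-WL Out of Its Depth: With a Fixed Number of Layers, Deep Line Graphs Add Nothing to 3-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated line graphs make the Weisfeiler–Leman (WL) test universal: run until its colors stabilize, 3-WL separates any two non-isomorphic graphs at some line depth $r$. A neural network, however, performs a fixed number of updates. We show that its gain over 3-WL must then disappear as the depth grows. If $G$ and $H$ are 3-WL equivalent, then $t$ rounds of pair refinement fail on $L^r(G)$ and $L^r(H)$ for every $r\ge 2^{t+1}-2$. The threshold is exact for every $t\ge1$, since the Shrikhande and rook graphs are separated at all smaller positive depths. With a fixed number of rounds, every higher WL dimension is also eventually bounded by 3-WL on the original graphs. Conversely, each connected, non-isomorphic, 3-WL-equivalent pair is separated at all large depths by $\log_2 r+O(1)$ rounds, with a constant depending on the pair. We also treat models that pool the exact isomorphism types of all balls of radius $\rho\ge1$. They are bounded by 3-WL from depth $3\rho-1$, which is optimal for $\rho\ge2$. On regular graphs of given order and degree at least three, from depth $4\rho-2$ they see exactly the first $2\rho+1$ spectral moments.

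## 1 Introduction

A graph neural network (GNN) architecture is called 3-WL-equivalent when its members, taken together, separate the same graphs as 3-WL. Different pairs of graphs may require different members. A single network with one matrix product per layer, such as PPGN (Maron et al., 2019), is limited to as many refinement rounds as it has layers.

Line graphs raise the power of such architectures. Yang (2026) shows that one round of 3-WL on the line graph $L(G)$ counts the four-cliques of $G$, which 3-WL on $G$ cannot do. Kunisky & Sawczuk (2026) determine the largest possible gain from one step: in the convention used here, six is the least dimension at which equivalence of two graphs forces 3-WL equivalence of their line graphs. Anonymous (2027) iterates the construction and proves that 3-WL separates every non-isomorphic pair at some depth. For connected graphs other than paths and the claw, a separation also survives every later step. Each step therefore gives a strictly stronger test.

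The theorems on iteration concern stable colorings, while the accompanying experiments use five layers at every depth. Anonymous (2027) notes that the experiments do not show whether neural separations survive further steps, and asks how many layers a network needs on large line graphs.

We prove that, with a fixed number of layers, no separation beyond 3-WL survives, and we determine the last depth at which one can occur. Pair refinement needs about one more round each time the depth doubles. A larger WL dimension, or unlimited computation inside neighborhoods of fixed radius, only delays the loss.

The proof starts from the expansion of Kunisky & Sawczuk (2026), which writes a homomorphism count into $L(G)$ in terms of counts into $G$. They bound the treewidth of the resulting patterns, which can grow at each step. We follow the cycle space instead. A pattern that keeps $q$ independent cycles must lose $q-1$ vertices at each step, and a network with few layers has few vertices to spend. This count is modeled on the argument of Morse & Hedlund (1938) that an aperiodic sequence gains a factor at each length.

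**Contributions.**

1. We prove that $t$ rounds of $k$-WL at depth $r\ge(k+1)2^{t-1}-2$ are bounded by 3-WL on the original graphs, and that this threshold is exact for $k=3$ (Sections 3.1 and 3.2).
2. We show that every connected, non-isomorphic, 3-WL-equivalent pair needs $\log_2r+O(1)$ rounds as $r\to\infty$ (Section 3.3).
3. We give a lower bound on the radius of any local model, construct pairs attaining it up to an additive constant, and characterize deep local models on regular graphs (Section 4).
4. We derive limits for line graph adapters with a fixed number of layers (Section 5).

## 2 Background and Notation

Graphs are finite, simple and undirected. The line graph $L(G)$ has vertex set $E(G)$, and distinct edges are adjacent when they meet. We write $L^r(G)$ for the $r$th iterate and $A_G$ for the adjacency matrix. The claw is $K_{1,3}$.

**Refinement rounds.** We use the dimension convention of Anonymous (2027). For $k\ge3$, a *round of $k$-WL* means one folklore update on $j$-tuples, where $j=k-1$:

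$$c_{t+1}(\mathbf x)=\Big(c_t(\mathbf x),\ \{\!\{\big(c_t(\mathbf x[1\leftarrow w]),\dots,c_t(\mathbf x[j\leftarrow w])\big):w\in V(X)\}\!\}\Big).\tag{1}$$

Here $\mathbf x[i\leftarrow w]$ replaces the $i$th entry by $w$, and $c_0$ lists the equalities and adjacencies in the tuple. We say that $t$ rounds *separate* two graphs if their histograms of $c_t$ differ. Write $G\equiv_{k\text{-WL}}H$ if no number of rounds separates them. Define

$$T_r(G,H)=\min\{t: t\text{ rounds of 3-WL separate }L^r(G)\text{ and }L^r(H)\},$$

with value $\infty$ if there is no such $t$.

**Local models.** The *$\rho$-ball* at $x$ is the subgraph induced by the vertices within distance $\rho$ of $x$, rooted at $x$. We say that $\rho$-balls *separate* two graphs if the multisets of their isomorphism types differ. This bounds every model that embeds each vertex from its $\rho$-ball and pools the results. Let $\rho_r(G,H)$ be the least radius that separates $L^r(G)$ and $L^r(H)$.

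**Cycle rank.** A connected graph $F$ has *cycle rank* $\beta(F)=|E(F)|-|V(F)|+1$. For a fixed pair $G,H$, put

$$\Delta(F)=\hom(F,G)-\hom(F,H),$$

where $\hom$ counts homomorphisms. If $G\not\cong H$, some connected $F$ has $\Delta(F)\ne0$ (Lovász, 1967). Let $\kappa(G,H)$ be the least cycle rank of such an $F$. Among those of this rank, the ones with fewest vertices are the *critical patterns*. The pair is *one-signed* if $\Delta$ has the same sign on all its critical patterns.

Throughout, $O(1)$ refers to $r\to\infty$ with $G$ and $H$ fixed.

## 3 Line Depth and Refinement Rounds

We begin with the lower bound, which holds for all graphs. We then give pairs that attain it exactly, and show that every connected pair missed by 3-WL attains it up to an additive constant.

### 3.1 Deep line graphs erase the gain over 3-WL

**Theorem 1 (Collapse to 3-WL).** *Let $G\equiv_{3\text{-WL}}H$, $k\ge3$ and $t\ge0$. If*

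$$r\ge(k+1)2^{t-1}-2,$$

*then $t$ rounds of $k$-WL do not separate $L^r(G)$ and $L^r(H)$. In particular, for every $r\ge0$,*

$$T_r(G,H)\ge\lceil\log_2(r+3)\rceil-1.$$

The hypothesis is 3-WL equivalence for every $k$. Thus even a pair that $k$-WL separates immediately is lost at large depth, unless 3-WL separates it too.

*Proof idea.* The histogram after $t$ rounds is determined by homomorphism counts from patterns without long paths. Expand each count through $r$ line steps. Only terms of cycle rank $q\ge3$ can tell $G$ from $H$. All cycles of such a term come from a connected part of the initial pattern with at most $(k-1)2^t+(q-1)(2^t-1)$ vertices. This part loses at least $q-1$ vertices per step, and at least four must remain. At the stated depth this is impossible (Appendix B). □

### 3.2 The threshold is exact

**Theorem 2 (Exact number of rounds).** *Let $G\equiv_{3\text{-WL}}H$ have different numbers of four-cliques. Then, for every $r\ge1$,*

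$$T_r(G,H)=\lceil\log_2(r+3)\rceil-1.$$

The Shrikhande graph and the $4\times4$ rook graph form such a pair. They are strongly regular with equal parameters and have zero and eight four-cliques. The case $r=1$ is due to Yang (2026, Corollary 3).

*Proof idea.* Inside $L^r(K_4)$ we find two vertices joined by four paths of nearly equal length, with $2r+4$ vertices in total. This pattern has just enough vertices to keep three cycles for $r$ steps. The only term of cycle rank three in its expansion is therefore $K_4$. Every negative contribution wastes a vertex, so the coefficient of $K_4$ is positive. Finally, $t$ rounds count walks of length up to $2^t$ (Appendix C.2). □

Table 1: The last depth at which $t$ rounds of 3-WL separate some 3-WL-equivalent pair.

| Rounds $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Depth $2^{t+1}-3$ | 1 | 5 | 13 | 29 | 61 |

### 3.3 How many rounds keep a separation?

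Undoing the line steps one at a time would take a number of rounds linear in $r$. They can instead be undone together.

**Theorem 3 (Logarithmically many rounds suffice).** *Let $G,H$ be connected and non-isomorphic, and suppose that neither is a path, a cycle or the claw. Then $T_r(G,H)\le\log_2r+O(1)$. Consequently, every connected non-isomorphic pair with $G\equiv_{3\text{-WL}}H$ satisfies*

$$T_r(G,H)=\log_2r+O(1).$$

*Proof idea.* Fix a large depth $s$ at which stable 3-WL separates the pair. Each vertex of $L^r(G)$ descends from a subgraph of $L^s(G)$. Distances of at most $r$ in $L^r(G)$ reveal how these subgraphs intersect, and $\lceil\log_2r\rceil$ rounds compute those distances. A bounded number of further rounds selects the vertices that descend from claws and groups them by center. The groups form a copy of $L^s(G)$, on which refinement is simulated (Appendix D). □

## 4 Local Models of Unlimited Power

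The loss is not specific to color refinement. It also affects models that solve graph isomorphism inside every ball.

### 4.1 Cycle rank bounds the radius

**Theorem 4 (Separating radius).** *Let $G\not\cong H$ and $\kappa=\kappa(G,H)\ge2$.*

1. *For every $r$, we have $\rho_r(G,H)>\frac{\kappa-1}{2\kappa}\,r$.*
2. *If the pair is one-signed, then $\rho_r(G,H)=\frac{\kappa-1}{2\kappa}\,r+O(1)$. Every value $\kappa\ge2$ occurs for a one-signed pair of connected regular graphs.*
3. *If $G\equiv_{3\text{-WL}}H$, then $\rho_r(G,H)\ge\lceil(r+2)/3\rceil$. Equality holds for all $r\ge3$ when the four-clique counts differ.*

*Proof idea.* In a pattern of radius $\rho$, each independent cycle supplies at most $2\rho$ vertices, and the count from Theorem 1 gives the lower bounds. For the upper bounds, we turn a critical pattern into $\kappa$ cycles of nearly equal length through one vertex. The examples are complements of unions of covers of a complete graph (Appendices B.4, C.3 and C.4). □

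### 4.2 Regular graphs retain only spectral information

**Theorem 5 (Collapse to the spectrum).** *Let $G,H$ be $d$-regular graphs on $n$ vertices, with $d\ge3$.*

1. *For $\rho\ge1$ and $r\ge4\rho-2$, the $\rho$-balls separate $L^r(G)$ and $L^r(H)$ if and only if $\operatorname{tr}A_G^\ell\ne\operatorname{tr}A_H^\ell$ for some $\ell\le2\rho+1$.*
2. *Suppose that $G,H$ are connected and non-isomorphic. If their spectra differ, then $T_r(G,H)\le\lceil\log_2n\rceil$ for all $r$. Otherwise $T_r(G,H)=\log_2r+O(1)$.*

*Proof idea.* At these depths the expansion contains only trees and graphs with one short cycle. On regular graphs, such patterns count closed walks. Line steps preserve this information in both directions (Appendix E.1). □

## 5 Consequences for Graph Encoders

Call $f$ a *$t$-layer pair encoder* if its output is determined by the histogram after $t$ rounds of 3-WL. In exact arithmetic, this includes PPGN++ (Puny et al., 2023) and G²N² (Piquenot et al., 2024) with $t$ updates and the sum readouts specified by Anonymous (2027, Appendix D.1). Width, weights and activations are arbitrary. The *general adapter* of that paper outputs $\big(f(G),f(L^r(G))\big)$.

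**Corollary 6 (Adapters with a fixed number of layers).** *Let $f$ be a $t$-layer pair encoder, with $t\ge1$.*

1. *For $r\ge2^{t+1}-2$, the general adapter separates no 3-WL-equivalent pair.*
2. *If $G$ and $H$ are $(6\cdot2^t-6)$-WL equivalent, then $f(L^r(G))=f(L^r(H))$ for every $r\ge0$.*

Appendix E.2 gives the proof. By part 2, all depths together stay within one level of the WL hierarchy.

For stable colorings, the first and last depths determine those in between (Anonymous, 2027, Theorem 3). This fails for every fixed $t\ge1$. The pairs of Theorem 2 are separated at depth one, but neither at depth zero nor at any depth $r\ge2^{t+1}-2$.

The BREC benchmark (Wang & Zhang, 2024) has 400 pairs, of which 3-WL separates 270. Anonymous (2027) reports 399 cumulative separations through depth three for five-layer PPGN++. At every depth from 62 on, that architecture separates at most the original 270. The remaining pair, number 354, is first separated by stable 3-WL at depth six (Anonymous, 2027, Proposition 50). Hence no two-layer pair encoder separates it at any depth.

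## 6 Discussion and Conclusion

The strict hierarchy of iterated line graphs depends on letting the number of rounds grow. With $t$ layers, a pair encoder can exceed 3-WL only at depths $1,\dots,2^{t+1}-3$, and $t$ rounds of refinement do so at each of them. For five layers the last of these depths is far beyond explicit computation. For one or two layers, the loss begins at depths that already arise in BREC.

Three questions remain. We prove that the threshold in Theorem 1 is exact only for $k=3$. The additive constant in Theorem 3 depends on the pair, and we do not determine it. Finally, we do not know whether the formula in Theorem 4(2) holds without the sign condition, because critical patterns of opposite signs might cancel.

## References

Anonymous. 3-WL in depth: Universal graph identification via iterated line graph transformation. arXiv:2612.43306, 2027.

Holger Dell, Martin Grohe, and Gaurav Rattan. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

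Zdeněk Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64:330–342, 2010.

Martin Grohe. Counting bounded tree depth homomorphisms. In *LICS*, 2020.

Jonathan L. Gross and Thomas W. Tucker. *Topological Graph Theory*. Wiley, 1987.

Stephen G. Hartke and Aparna W. Higgins. Minimum degree growth of the iterated line graph. *Ars Combinatoria*, 69:275–283, 2003.

Dmitriy Kunisky and Hamilton Sawczuk. Transfer of Weisfeiler-Leman equivalence under graph operations. arXiv:2611.05366, 2026.

László Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.

László Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

Haggai Maron, Heli Ben-Hamu, Hadar Serviansky, and Yaron Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

Marston Morse and Gustav A. Hedlund. Symbolic dynamics. *American Journal of Mathematics*, 60:815–866, 1938.

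Ľudovít Niepel, Martin Knor, and Ľubomír Šoltés. Distances in iterated line graphs. *Ars Combinatoria*, 43:193–202, 1996.

Jason Piquenot, Aldo Moscatelli, Maxime Bérar, Pierre Héroux, Romain Raveaux, Jean-Yves Ramel, and Sébastien Adam. G²N²: Weisfeiler and Lehman go grammatical. In *ICLR*, 2024.

Omri Puny, Derek Lim, Bobak Kiani, Haggai Maron, and Yaron Lipman. Equivariant polynomials for graph neural networks. In *ICML*, 2023.

Toshikazu Sunada. Riemannian coverings and isospectral manifolds. *Annals of Mathematics*, 121:169–186, 1985.

Yanbo Wang and Muhan Zhang. An empirical study of realized GNN expressiveness. In *ICML*, 2024.

Fan Yang. On the expressive power of implicit line-graph higher-order Weisfeiler–Leman. arXiv:2609.16412, 2026.

## A Mathematical Background and Proof Roadmap

### A.1 Proof roadmap

Appendix B expands homomorphism counts through line steps and bounds the cycle rank of the terms. This gives the lower bounds. Appendix C reverses the expansion to build patterns that attain them. Appendix D proves the logarithmic upper bound. Appendix E treats regular graphs and encoders.

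### A.2 Notation and cited results

The *cycle space* $Z(F)\subseteq\mathbb F_2^{E(F)}$ consists of the edge sets with all degrees even. For connected $F$ it has dimension $\beta(F)$, and the fundamental cycles of any spanning tree form a basis. A function $\tau:E(F)\to\mathbb F_2$ sums to zero on every cycle if and only if $\tau(uw)=p(u)+p(w)$ for some vertex function $p$.

A connected graph of cycle rank at least two has at least four vertices. The only one with cycle rank three and four vertices is $K_4$. Taking minors does not increase the dimension of the cycle space.

We use the following results.

- **(F1)** $G\equiv_{3\text{-WL}}H$ if and only if $\Delta(F)=0$ for all $F$ of treewidth at most two (Dvořák, 2010; Dell et al., 2018). A connected graph with $\beta\le2$ has no $K_4$ minor, so its treewidth is at most two. Thus a non-isomorphic 3-WL-equivalent pair has $\kappa\ge3$.
- **(F2)** If $G\not\cong H$ are connected and neither is a path or the claw, then $T_r(G,H)<\infty$ for all large $r$ (Anonymous, 2027, Theorems 1 and 2).
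- **(F3)** If $G,H$ are $3(r+1)$-WL equivalent, then $L^r(G)\equiv_{3\text{-WL}}L^r(H)$ (Anonymous, 2027, Theorem 43).
- **(F4)** If $G$ is connected and is not a path, a cycle or the claw, then the minimum degree of $L^r(G)$ tends to infinity (Hartke & Higgins, 2003).

Theorems 1, 2 and 4 do not use (F2)–(F4).

When 3-WL is run on two graphs, call a function on vertex pairs *known at round $t$* if it is the same function of $c_t$ in both. Pointwise combinations and transposes of known functions are known. If $f,g$ are known at round $t$, then (1) shows that

$$(u,v)\mapsto\sum_wf(u,w)\,g(w,v)\tag{A.1}$$

is known at round $t+1$. In particular, $A^\ell$ is known at round $t$ for every $\ell\le2^t$.

## B Proofs of the Lower Bounds

### B.1 Expanding through one line step

Let $F$ be connected. Take one edge $u^0u^1$ for each $u\in V(F)$, all disjoint. For each edge $uw$ of $F$, choose one of six *gluings*:

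- one of four *single* gluings, which identifies $u^i$ with $w^{i'}$ for one choice of $i,i'\in\{0,1\}$;
- one of two *double* gluings, which identifies $u^0,u^1$ with $w^0,w^1$ in one of the two orders.

Make all the identifications and merge parallel edges. If no loop arises, the resulting graph $F'$, together with the choice of gluings, is a *shadow* of $F$.

Write $\pi(u)$ for the image of $u^0u^1$. The map $\pi:V(F)\to E(F')$ is surjective, and it is not injective if a double gluing is used. Adjacent vertices have images with a common endpoint, so $F'$ is connected.

**Lemma 7 (Expansion; Kunisky & Sawczuk, 2026, Lemma 3.8 and Proposition 4.3).** *For every connected $F$ and every $X$,*

$$\hom(F,L(X))=2^{-|V(F)|}\sum_{F'}(-2)^{\operatorname{dbl}(F')}\hom(F',X),$$

*where $F'$ ranges over the shadows of $F$ and $\operatorname{dbl}(F')$ counts double gluings.*

*Proof.* For oriented edges $(x^0,x^1)$ and $(y^0,y^1)$ of $X$, adjacency in $L(X)$ has indicator

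$$\sum_{i,i'}\mathbf 1[x^i=y^{i'}]-2\cdot\mathbf 1[x^0=y^0,\,x^1=y^1]-2\cdot\mathbf 1[x^0=y^1,\,x^1=y^0].$$

Multiply over $E(F)$ and sum over all assignments of oriented edges to $V(F)$. This counts each homomorphism $2^{|V(F)|}$ times. Expanding the product gives one term for each choice of gluings, and choices that create a loop contribute zero. □

An *$r$-chain from $F$* is a sequence $F=F_r,F_{r-1},\dots,F_0$ in which each $F_{i-1}$ is a shadow of $F_i$. Applying Lemma 7 $r$ times gives

$$\hom(F,L^r(G))-\hom(F,L^r(H))=\sum_{\text{chains}}\gamma\,\Delta(F_0).\tag{B.1}$$

The coefficient $\gamma$ depends only on the chain. It is positive if the chain uses no double gluing.

### B.2 Keeping cycles costs vertices

For a connected subgraph $P\subseteq F$, let $P'\subseteq F'$ consist of the edges $\pi(V(P))$ and their endpoints. Then $P'$ is connected and $|E(P')|\le|V(P)|$.

**Lemma 8 (Every cycle of a shadow is inherited).** *There is a linear surjection $\psi:Z(F)\to Z(F')$ such that $\psi(Z(P))\subseteq Z(P')$ for every connected subgraph $P$ of $F$.*

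*Proof.* For each edge $e=uw$ of $F$, fix one pair $u^{i(e,u)},w^{i(e,w)}$ identified by its gluing. For $z\in Z(F)$, let $n_z(u)$ be the parity of the number of edges $e\in z$ at $u$ with $i(e,u)=1$. Since $z$ has even degree at $u$, the edges with $i(e,u)=0$ give the same parity. Define the linear map

$$\psi(z)=\sum_un_z(u)\,\pi(u)\in\mathbb F_2^{E(F')}.$$

Writing $[u^i]$ for the image of $u^i$ in $F'$, the boundary of $\psi(z)$ is

$$\sum_un_z(u)\big([u^0]+[u^1]\big)=\sum_{e=uw\in z}\big([u^{i(e,u)}]+[w^{i(e,w)}]\big)=0.$$

Thus $\psi(z)\in Z(F')$. If $z\in Z(P)$, then $n_z$ vanishes outside $V(P)$, so $\psi(z)\in Z(P')$.

For surjectivity, let $\sigma$ be a linear functional on $\mathbb F_2^{E(F')}$ that vanishes on the image of $\psi$. We show that it vanishes on $Z(F')$. For $e=uw$, put

$$\tau(e)=i(e,u)\,\sigma(\pi(u))+i(e,w)\,\sigma(\pi(w)).$$

The sum of $\tau$ over any $z\in Z(F)$ is $\sigma(\psi(z))=0$. Hence $\tau(uw)=p(u)+p(w)$ for some $p:V(F)\to\mathbb F_2$. Define

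$$p'(u^i)=p(u)+i\,\sigma(\pi(u)).$$

By the formula for $\tau$, the function $p'$ agrees on the fixed pair of each gluing. For a double gluing we have $\pi(u)=\pi(w)$, so it agrees on the other pair as well. Therefore $p'$ is a function on $V(F')$, and $\sigma(\pi(u))=p'(u^0)+p'(u^1)$. Since $\pi$ is onto, $\sigma$ vanishes on every cycle of $F'$. □

Call a connected graph $F$ *$(a,b)$-bounded* if it has a nonempty set $S$ of at most $a$ vertices with the following property: $Z(F)$ is spanned by cycles, each lying in a connected subgraph that contains $S$ and at most $b$ other vertices.

**Lemma 9 (Vertex count).** *Let $F$ be $(a,b)$-bounded, and let an $r$-chain from $F$ end in a graph $F_0$ of cycle rank $q\ge1$. Then $F_0$ has a connected subgraph of cycle rank $q$ with at most*

$$a+b-(q-1)(r-b)$$

*vertices.*

*Proof.* The maps of Lemma 8 compose to a surjection $Z(F)\to Z(F_0)$. Choose $q$ of the spanning cycles whose images form a basis. Let $P_r$ be the union of their connected subgraphs. It is connected and has at most $a+qb$ vertices.

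Define $P_{i-1}=P_i'\subseteq F_{i-1}$ for $i=r,\dots,1$. By Lemma 8, $Z(P_i)$ contains the images in $Z(F_i)$ of the chosen cycles. These are independent, since they map to a basis of $Z(F_0)$. Thus $\beta(P_i)\ge q$ for every $i$, and

$$|V(P_{i-1})|=|E(P_{i-1})|+1-\beta(P_{i-1})\le|V(P_i)|-(q-1).$$

Consequently $|V(P_0)|\le a+qb-r(q-1)$, which is the stated bound. Finally, $\beta(P_0)\le\beta(F_0)=q$. □

### B.3 The patterns seen by rounds and by balls

The correspondence between bounded rounds and patterns of bounded depth is standard (Dvořák, 2010; Grohe, 2020). We prove the form we need because the constants matter. We use polynomial interpolation: a unital algebra of real functions on a finite set contains the indicator of every joint level set of its members.

**Lemma 10 (Rounds).** *Put $j=k-1$ and $b=2^t-1$. If $t$ rounds of $k$-WL separate $X$ and $Y$, then $\hom(F,X)\ne\hom(F,Y)$ for some $(j+(j-1)b,\,b)$-bounded graph $F$.*

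*Proof.* Consider graphs with labels $1,\dots,j$ placed on vertices, not necessarily distinct. Each defines a function on $V(X)^j\sqcup V(Y)^j$, which counts homomorphisms sending the labels to the given tuple. Let $\mathcal A_t$ be the span of these functions over graphs whose unlabeled part has no path on $2^t$ vertices.

Gluing two graphs along their labels multiplies their functions. It takes the disjoint union of their unlabeled parts, and a loop gives the zero function. Hence $\mathcal A_t$ is a unital algebra.

We claim that $\mathcal A_t$ contains the indicator of every class of $c_t$. For $t=0$, it contains the indicators of equality and adjacency between entries. For the induction step, the classes of $c_{t+1}$ are the joint level sets of the round-$t$ indicators and of the functions

$$\mathbf x\mapsto\sum_w\prod_{i=1}^jf_i(\mathbf x[i\leftarrow w]),$$

where the $f_i$ are round-$t$ indicators. Expand each $f_i$ in labeled graphs. Every resulting term is zero or the function of a labeled graph. Its unlabeled part consists of $j$ old unlabeled parts, mutually nonadjacent, and at most one more vertex, which represents $w$. A path there has at most $2(2^t-1)+1$ vertices. The term thus lies in $\mathcal A_{t+1}$, proving the claim.

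Sum these indicators over all tuples of $X$ and of $Y$. Since the histograms differ, one of the graphs spanning $\mathcal A_t$ has different homomorphism counts into $X$ and $Y$. So does one of its components $F$. Let $R$ be the set of labeled vertices of $F$, or any single vertex if there are none. Then $1\le|R|\le j$, and every path in $F-R$ has at most $b$ vertices.

Start from one vertex of $R$, and repeatedly add a shortest path from the current set to the rest of $R$. The interior of each path avoids $R$. We obtain a connected set $S\supseteq R$ with $|S|\le j+(j-1)b$.

In each component of $F-S$, take a depth-first search tree rooted at a neighbor of $S$, and join its root to $S$ by one edge. Together with a spanning tree of $F[S]$, this gives a spanning tree of $F$. Every edge inside a component of $F-S$ joins a vertex to one of its ancestors. Each fundamental cycle therefore lies in the subgraph induced by $S$ and at most one path starting at the root of a search tree. That subgraph is connected and has at most $b$ vertices outside $S$. □

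**Lemma 11 (Balls).** *The $\rho$-balls separate $X$ and $Y$ if and only if $\hom(F,X)\ne\hom(F,Y)$ for some connected $F$ of radius at most $\rho$. Every connected graph of radius at most $\rho$ is $(1,2\rho)$-bounded.*

*Proof.* Consider rooted graphs with all vertices within distance $\rho$ of the root. Their rooted homomorphism counts at $x$ depend only on the $\rho$-ball at $x$. Summing over $x$ proves the "if" direction.

For the converse we use the argument of Lovász (1967). This class of rooted graphs is closed under loopless quotients, so its counts determine the corresponding injective counts. Two balls with equal counts therefore embed into each other and are isomorphic. The class is also closed under gluing at the root. Its counts thus span a unital algebra on $V(X)\sqcup V(Y)$ that contains the indicator of each ball type. Summing these indicators proves the "only if" direction.

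For the last statement, let $S$ consist of a central vertex and take a breadth-first search tree from it. A fundamental cycle lies in the subgraph induced by two root paths, each of length at most $\rho$. □

### B.4 Proof of the collapse

Combining (B.1) with Lemmas 9–11 gives the following statement.

**Proposition 12 (Surviving patterns).** *Suppose that $L^r(G)$ and $L^r(H)$ are separated by $t$ rounds of $k$-WL or by $\rho$-balls. Then there is a connected $F_0$ with $\Delta(F_0)\ne0$ that has the following property. If $q=\beta(F_0)\ge1$, it contains a connected subgraph of cycle rank $q$ whose order is at most*

$$(k-1)2^t-(q-1)(r-2^t+1)\qquad\text{in the first case},\tag{B.2}$$

$$2\rho+1-(q-1)(r-2\rho)\qquad\text{in the second case}.\tag{B.3}$$

*In particular, the relevant expression is at least four when $q\ge2$.*

*Proof of Theorem 1.* Suppose that the graphs are separated. By (F1), the graph in Proposition 12 has $q\ge3$. The hypothesis on $r$ implies $r\ge2^t-1$, so (B.2) is at most its value for $q=3$, namely

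$$(k+1)2^t-2r-2\le2.$$

This is a contradiction. For $k=3$, separation therefore requires $r+3\le2^{t+1}$, which is the bound on $T_r$. □

*Proof of the lower bounds in Theorem 4.* Suppose that $\rho$-balls separate the iterates, and let $2\le p\le\kappa$. If $r\ge2\rho$, then (B.3) with $q\ge p$ gives

$$2p\rho\ge(p-1)r+3.$$

If $r<2\rho$, then $2p\rho\ge p(r+1)\ge(p-1)r+p$. Taking $p=\kappa$ proves part 1. For part 3, (F1) allows $p=3$. Both cases give $6\rho\ge2r+3$, and hence $3\rho\ge r+2$. □

## C Patterns That Attain the Bounds

### C.1 Lifts and ears

Let $F$ have no isolated vertices. For each vertex $x$, choose a spanning tree of the clique of $L(F)$ formed by the edges at $x$. The union of these trees is a *lift* of $F$. It has $|E(F)|$ vertices and $2|E(F)|-|V(F)|$ edges.

If $F$ is connected, each lift is connected, has cycle rank $\beta(F)$, and has $|V(F)|+\beta(F)-1$ vertices. Moreover, $F$ is a shadow of the lift using only single gluings. Indeed, along each edge of the tree at $x$, identify the two copies of $x$. Since that tree is connected, all copies of $x$ become one vertex.

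**Lemma 13 (No cancellation).** *Let $G,H$ be one-signed with $\kappa=\kappa(G,H)\ge2$. If $F$ arises from a critical pattern by $r$ successive lifts, then $\hom(F,L^r(G))\ne\hom(F,L^r(H))$.*

*Proof.* Let $v$ be the order of the critical patterns. Then $F$ has cycle rank $\kappa$ and order $v+r(\kappa-1)$. Consider a chain in (B.1) with $\Delta(F_0)\ne0$. Cycle rank cannot increase along the chain by Lemma 8, so every $F_i$ has cycle rank $\kappa$. Hence

$$|V(F_{i-1})|=|E(F_{i-1})|-(\kappa-1)\le|V(F_i)|-(\kappa-1),$$

with strict inequality if a double gluing is used. Since $|V(F_0)|\ge v$, equality holds at every step. Thus $F_0$ is critical and $\gamma>0$. All nonzero terms of (B.1) therefore have the same sign. Reversing the $r$ lifts gives at least one such term. □

To construct lifts, write $F$ as an edge-disjoint union of a subgraph $R$ and *ears*. An ear is a path meeting $R$ exactly in its two ends, or a cycle meeting $R$ in one vertex, which counts as both ends. The inner vertices of an ear lie on no other ear. Length means number of edges.

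**Lemma 14 (Lengthening ears).** *Suppose that $R$ has no isolated vertices, and let $R^+$ be a lift of $R$. For each end $x$ of each ear, choose an edge of $R$ at $x$. Then $F$ has a lift consisting of $R^+$ and one ear for each old ear. Each new ear is longer by one, and its ends are the chosen edges.*

*Proof.* At $x\in V(R)$, start with the tree used for $R^+$, and attach each ear edge at $x$ as a leaf to its chosen edge. At an inner vertex of an ear, the tree is forced. The $\ell$ edges of an old ear become the $\ell$ inner vertices of the new ear. □

If $R$ is a cycle, orient it and always choose the outgoing edge. Up to isomorphism, this lift keeps the cycle and all attachment points, and lengthens every ear by one. We call it a *rotation* about $R$.

### C.2 Four parallel paths

**Lemma 15.** *For $r\ge1$, some sequence of $r$ lifts turns $K_4$ into two vertices joined by four internally disjoint paths, each of length at most $\lceil(r+3)/2\rceil$.*

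*Proof.* Write $r=2s+1+\varepsilon$ with $\varepsilon\in\{0,1\}$, and put $m=s+2$. View $K_4$ as the cycle $abcd$ with ears $ac$ and $bd$, and rotate $s$ times. Each ear now has $s$ inner vertices.

Let $R_1$ be the path through $b$, $a$ and the inner vertices of the ear from $a$ to $c$. Let $R_2$ be the path through $c$, $d$ and the inner vertices of the ear from $d$ to $b$. Each has $m$ vertices. With the last edges of the two ears, they form a Hamilton cycle. The only edges outside that cycle are $bc$ and $ad$, and both join $R_1$ to $R_2$. If $\varepsilon=1$, rotate once about this Hamilton cycle.

Now take $R=R_1\cup R_2$. There are four ears from $R_1$ to $R_2$, of lengths $1,1,1+\varepsilon,1+\varepsilon$. A lift of a path is a path with one vertex fewer. Applying Lemma 14 another $m-1$ times therefore reduces both paths to single vertices. The final ear lengths are $m,m,m+\varepsilon,m+\varepsilon$. We have used $s+\varepsilon+m-1=r$ lifts, and $m+\varepsilon=\lceil(r+3)/2\rceil$. □

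*Proof of Theorem 2.* By (F1) and $\Delta(K_4)\ne0$, we have $\kappa=3$, and $K_4$ is the only critical pattern. The pair is thus one-signed. Let $F$ be the graph of Lemma 15, with path lengths $\ell_1,\dots,\ell_4$. By Lemma 13, the quantity

$$\hom(F,X)=\sum_{u,v}\prod_{i=1}^4(A_X^{\ell_i})_{uv}$$

differs for $X=L^r(G)$ and $X=L^r(H)$. If $r+3\le2^{t+1}$, then every $\ell_i\le2^t$, so the summand is known at round $t$. The histograms at that round must differ. Theorem 1 gives the matching lower bound. □

### C.3 Cycles through one vertex

**Lemma 16.** *Let $F$ be connected, with $v$ vertices and cycle rank $\kappa\ge2$. Let $r\ge v-1$ and $s=\lfloor(r+1-v)/\kappa\rfloor$. Some sequence of $r$ lifts turns $F$ into $\kappa$ cycles through one vertex, otherwise disjoint, each of length at most $r+1-s$.*

*Proof.* Write $r+1-v=\kappa s+\sigma$ with $0\le\sigma<\kappa$. Put $b_i=\kappa$ for $i<s$, $b_s=\sigma$, and $b_i=0$ for $i>s$. Since $v\ge4$, we have $s<r-1$.

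Start with $R=F$ and no ears. At step $i=0,\dots,r-1$, delete edges lying on cycles of $R$, one at a time, until $\beta(R)=b_i$. Regard the deleted edges as new ears of length one. Then apply Lemma 14 and replace $R$ by its lift.

The graph $R$ stays connected, and its order changes by $b_i-1$ at step $i$. Its final order is $v+\sum_{i<r}b_i-r=1$. The order does not decrease while $b_i\ge1$, and it decreases by one per step afterwards. It is therefore at least two before each step, as Lemma 14 requires.

Exactly $\kappa$ ears are created. An ear created at step $i$ has final length $r+1-i$, and $i\ge s$. □

*Proof of the upper bounds in Theorem 4.* Apply Lemma 16 to a critical pattern. The resulting graph has radius at most $\rho$ whenever $r+1-s\le2\rho+1$. This condition is equivalent to $\kappa(r-2\rho)\le r+1-v$. Lemmas 11 and 13 now give

$$\rho_r(G,H)\le\left\lceil\frac{(\kappa-1)r+v-1}{2\kappa}\right\rceil\qquad(r\ge v-1).$$

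With part 1, this proves the formula in part 2. For $\kappa=3$ and $v=4$, the right side is $\lceil(2r+3)/6\rceil=\lceil(r+2)/3\rceil$, which completes part 3. □

### C.4 One-signed pairs of every cycle rank

It remains to construct the examples in Theorem 4(2). We use voltage covers (Gross & Tucker, 1987). Balancing covers so that their counts agree is in the spirit of Sunada (1985).

Fix $\kappa\ge2$, and put $B=K_{\kappa+2}$ and $\Gamma=\mathbb F_2^\kappa$. Choose a spanning star of $B$ and $\kappa$ further edges. Let $\alpha:E(B)\to\Gamma$ send these further edges to a basis and all other edges to zero. For a subspace $W\le\Gamma$, let $B_W$ have vertex set $V(B)\times\Gamma/W$, with $(x,z)$ adjacent to $(y,z+\alpha(xy))$ for all $y\ne x$. This graph is $(\kappa+1)$-regular.

For a connected $F$ and a homomorphism $f:F\to B$, let $U_f\le\Gamma$ be spanned by the sums of $\alpha\circ f$ over the cycles of $F$. There are $|\Gamma/W|$ homomorphisms $F\to B_W$ projecting to $f$ if $U_f\le W$, and none otherwise.

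Let $\mu$ be the Möbius function of the subspace lattice, so that $\sum_{W\ge U}\mu(W,\Gamma)=\mathbf 1[U=\Gamma]$. For each $W$, take $|\mu(W,\Gamma)|\,|W|$ disjoint copies of $B_W$. Put them in $G_0$ if $\mu(W,\Gamma)>0$, and in $H_0$ otherwise. Then

$$\Delta_0(F):=\hom(F,G_0)-\hom(F,H_0)=|\Gamma|\cdot\#\{f:U_f=\Gamma\}.$$

This is nonnegative, and it vanishes when $\beta(F)<\kappa$. It is positive for the star together with the $\kappa$ chosen edges. Hence $G_0,H_0$ form a one-signed pair with parameter $\kappa$. Let $v$ be the order of its critical patterns.

Both graphs are disconnected, since $G_0$ contains $2^\kappa$ copies of $B$ and $H_0$ contains $2^{\kappa-1}$ copies of $B_W$ for each hyperplane $W$. Their complements $G,H$ are therefore connected and regular.

Substitute $J-I-A$ for the adjacency matrix, where $J$ is the all-ones matrix, and expand (Lovász, 2012). This writes $\hom(F,\overline X)$ as $(-1)^{|E(F)|}\hom(F,X)$ plus a signed sum of counts into $X$ from minors of $F$ with fewer edges. Suppose that $\beta(F)<\kappa$, or that $\beta(F)=\kappa$ and $|V(F)|\le v$. Every component of such a minor has cycle rank below $\kappa$, or has cycle rank $\kappa$ and fewer than $v$ vertices. Its counts into $G_0$ and $H_0$ agree. Thus

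$$\Delta(F)=(-1)^{|E(F)|}\Delta_0(F)$$

for these $F$. The pair $G,H$ consequently has the same parameter $\kappa$ and the same critical patterns. All of these have $v+\kappa-1$ edges, so the pair is one-signed. This completes the proof of Theorem 4. □

## D Proof of the Logarithmic Upper Bound

Let $G,H$ satisfy the first hypothesis of Theorem 3. By (F2) and (F4), fix $s\ge1$ such that $T_s(G,H)<\infty$ and the iterates of both graphs at depths $s-1$ and $s$ have minimum degree at least six. Take $r$ large enough that $r-s-1$ exceeds the number of edges of each iterate at depths $s-1$, $s$ and $s+1$. We describe the construction for $G$, and use the same rules for $H$.

### D.1 Ancestors and distances

For $h\in V(L^r(G))$, put $S_r(h)=\{h\}$. Let $S_{i-1}(h)\subseteq V(L^{i-1}(G))$ consist of the endpoints of the edges in $S_i(h)$. Let $P_i(h)$ be the subgraph of $L^{i-1}(G)$ with edge set $S_i(h)$ and vertex set $S_{i-1}(h)$. Downward induction on $i$ shows that it is connected.

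The following distance formula is known (Niepel et al., 1996). We include its short proof.

**Lemma 17.** *The sets $S_i(h)$ and $S_i(h')$ intersect if and only if $h,h'$ have distance at most $r-i$.*

*Proof.* The distance between two distinct vertices of a line graph is one more than the least distance between their endpoints. Passing from two sets to their endpoint sets therefore changes a distance $D$ into $\max(D-1,0)$. Repeat this $r-i$ times. □

Write $h\sim_ih'$ for this relation. It is known at round $\lceil\log_2r\rceil$, for every $i$. Define $h'\preceq_ih$ to mean that every $g$ with $g\sim_ih'$ also satisfies $g\sim_ih$.

**Lemma 18 (Smallest ancestor sets).** *For $i\in\{s,s+1,s+2\}$, the graph $P_i(h)$ is not a path. For $i\in\{s,s+1\}$, we have $|S_i(h)|=3$ if and only if exactly three vertices $h'$ satisfy $h'\preceq_ih$.*

*Proof.* For a subgraph $P$ of $L^{i-1}(G)$, the vertices $h'$ with $S_i(h')\subseteq E(P)$ are exactly the vertices of $L^{r-i+1}(P)$. If $P$ is a path, this iterate is empty by the choice of $r$. This proves the first statement, and it shows that $|S_i(h)|\ge3$.

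Clearly $S_i(h')\subseteq S_i(h)$ implies $h'\preceq_ih$. Suppose that $|S_i(h)|\ge4$. Then $L(P_i(h))$ is connected, contains a cycle and has at least four vertices. Line steps preserve these three properties. Hence at least four vertices satisfy $h'\preceq_ih$.

Suppose instead that $|S_i(h)|=3$. Then $P_i(h)$ is a triangle or a claw, and all its positive iterates are triangles. Exactly three vertices $h'$ therefore have $S_i(h')\subseteq S_i(h)$. For any other $h'$, take $e\in S_i(h')\setminus S_i(h)$. Since the minimum degree is at least six, $e$ lies in a claw with no edge in $S_i(h)$. This claw is $P_i(g)$ for some $g$, because its iterates are nonempty and its proper connected subgraphs are paths. Then $g\sim_ih'$ but $g\not\sim_ih$, so $h'\not\preceq_ih$. □

### D.2 Recovering the graph at depth $s$

Put $X=L^s(G)$. Call $h$ a *claw vertex* if $P_{s+1}(h)$ is a claw, and let $z(h)\in V(X)$ be its center. Every vertex of $X$ is the center of some claw vertex. We recover $X$ in three steps.

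1. A vertex $h$ is a claw vertex if and only if $|S_{s+1}(h)|=3$ and $|S_s(h)|\ne3$. The second condition excludes triangles. Lemma 18 expresses both conditions through $\sim_s$ and $\sim_{s+1}$.
2. For a claw vertex $h$, the graph $P_{s+2}(h)$ is not a path, so $S_{s+2}(h)$ consists of all three pairs of edges of the claw. Thus two claw vertices satisfy $\sim_{s+2}$ exactly when their claws share at least two edges. Such claws have the same center. Conversely, claws with the same center are linked by at most three exchanges of one edge. Hence $z(h)=z(h')$ if and only if at most three $\sim_{s+2}$-steps through claw vertices lead from $h$ to $h'$.
3. Two distinct vertices of $X$ are adjacent if and only if they are the centers of claw vertices $g,g'$ with $g\sim_{s+1}g'$. Indeed, an edge shared by the two claws contains both centers, and every edge lies in a claw at each of its ends.

Let $N(h)$ be the number of claw vertices with center $z(h)$. The three steps and the computation of $N$ use a bounded number of operations (A.1). So there is an absolute constant $C$ such that the following are known at round $t_0=\lceil\log_2r\rceil+C$: whether $h,h'$ are claw vertices and, if so, the numbers $N(h),N(h')$ and the initial color of $(z(h),z(h'))$ in $X$.

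### D.3 Simulating refinement

As in Anonymous (2027, Appendix A.2.2), we divide by class sizes so that each vertex of $X$ is counted once. Write $c^X_t$ for the colors in $X$. We claim that $c^X_t(z(h),z(h'))$ is known at round $t_0+t$ on pairs of claw vertices.

This holds for $t=0$. For colors $\xi,\eta$, the number of $x\in V(X)$ with $c^X_t(z(h),x)=\xi$ and $c^X_t(x,z(h'))=\eta$ is

$$\sum_{g\text{ a claw vertex}}\frac{\mathbf 1[c^X_t(z(h),z(g))=\xi]}{N(g)}\cdot\mathbf 1[c^X_t(z(g),z(h'))=\eta].$$

This has the form (A.1), which proves the induction step.

The number of pairs of color $\xi$ in $X$ is the sum of

$$\frac{\mathbf 1[c^X_t(z(h),z(h'))=\xi]}{N(h)N(h')}$$

over all pairs of claw vertices. Equal histograms at depth $r$ and round $t_0+t$ thus force equal histograms at depth $s$ and round $t$. For all large $r$, we conclude that

$$T_r(G,H)\le\lceil\log_2r\rceil+C+T_s(G,H).$$

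Finally, paths, cycles and the claw are determined among connected graphs by their degree sequences. None of them belongs to a connected non-isomorphic 3-WL-equivalent pair. The upper bound therefore applies to every such pair, and Theorem 1 supplies the lower bound. This proves Theorem 3. □

## E Regular Graphs and Encoders

### E.1 Proof of Theorem 5

Let $G$ be $d$-regular on $n$ vertices. A tree $F$ has $\hom(F,G)=nd^{|V(F)|-1}$. A connected $F$ with exactly one cycle, of length $\ell$, has

$$\hom(F,G)=d^{|V(F)|-\ell}\operatorname{tr}A_G^\ell.\tag{E.1}$$

For a $D$-regular graph $X$ with incidence matrix $M$, we have $M^{\mathsf T}M=A_{L(X)}+2I$ and $MM^{\mathsf T}=A_X+DI$. This gives the classical identity

$$\operatorname{tr}(A_{L(X)}+2I)^\ell=\operatorname{tr}(A_X+DI)^\ell\qquad(\ell\ge1).$$

Corresponding iterates of $G$ and $H$ are regular, with equal orders and degrees. For each $m$, their first $m$ spectral moments therefore agree at depth $r$ if and only if they agree at depth zero.

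For part 1, the $\rho$-balls determine the numbers of closed walks of length at most $2\rho+1$. This proves the "if" direction. Conversely, suppose that the balls separate the iterates, and take $F_0$ from Proposition 12. It is not a tree. Since $r\ge4\rho-2\ge2\rho$, a cycle rank $q\ge2$ would make (B.3) at most $4\rho+1-r\le3$. Thus $q=1$, and (B.3) bounds the length of the cycle by $2\rho+1$. Equation (E.1) gives the required difference of moments.

For part 2, different spectra differ in one of the first $n$ moments. The same holds at every depth, and $\lceil\log_2n\rceil$ rounds detect it. If the spectra agree, then (E.1) gives $\kappa\ge2$. By (B.2) with $k=3$, separation in $t$ rounds requires $r<2^t-1$ or $r\le3\cdot2^t-5$. Hence $T_r(G,H)\ge\log_2(r/3)$ for $r\ge1$. Theorem 3 gives the upper bound. □

### E.2 Proof of Corollary 6

If $G\equiv_{3\text{-WL}}H$, then $f(G)=f(H)$. For $r\ge2^{t+1}-2$, Theorem 1 also gives $f(L^r(G))=f(L^r(H))$. This proves part 1, and it proves part 2 at these depths. For $r\le2^{t+1}-3$ we have $3(r+1)\le6\cdot2^t-6$, so (F3) covers the remaining depths. □

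We finally check that the two architectures named in Section 5 are pair encoders. Their pair updates use pointwise maps, transposition, diagonal insertion and one level of products (A.1). G²N² also stores vertex features, which we regard as diagonal entries, and multiplies pair features by them. This product has the form (A.1) because $c_t(u,w)$ determines $c_t(w,w)$. Indeed, the claim is trivial for $t=0$, and for $t\ge1$ the color $c_t(u,w)$ records the multiset of all $c_{t-1}(x,w)$, which determines $c_t(w,w)$. By induction, the features after $i$ layers are known at round $i$. Their diagonal and off-diagonal sums, for all $i\le t$, are therefore determined by the histogram of $c_t$.
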